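\documentclass{article}
\usepackage{mathtools, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\title{The Fastest Inscribed Ellipsoid Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
John's walk samples a convex body $\mK\subset\R^n$ by proposing uniform points
of inscribed ellipsoids. Gustafson and Narayanan bounded its mixing time from
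an $M$-warm start by $Cn^7\log(M/\epsilon)$ on every body. We determine how far
this bound can be lowered if the ellipsoids may be chosen arbitrarily, with
full knowledge of $\mK$: the optimal coefficient of $\log(M/\epsilon)$ is
$\Theta(n^2)$. The obstruction persists at constant accuracy. We construct one
polytope on which every choice of inscribed ellipsoids, and in particular the
Dikin walk of every self-concordant barrier, needs $\Omega(n^2/\log^2 n)$ steps
from some $2$-warm start. For the matching upper bound, we show that the
ellipsoids of the universal barrier give spectral gap $\Omega(n^{-2})$ on every
convex body.
\end{abstract}

\section{Introduction}
Many random walks for sampling a convex body $\mK\subset\R^n$ share one design.
Each interior point is given an ellipsoid that is centered there and contained
in $\mK$, a step is proposed from that ellipsoid, and a Metropolis filter keeps
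the uniform measure $\pi$ stationary. The Dikin walk \cite{KN12} is of this
kind, and needs $\Otilde(mn)$ steps from a warm start on a polytope with $m$
facets. Its extension to barriers of parameter $\nu$ \cite{Nar16} needs
$\Otilde(n^3\nu^2)$ steps. Gustafson and Narayanan \cite{GN18} used small
copies of the John ellipsoid of $\mK\cap(2x-\mK)$, and obtained the bound
$Cn^7\log(M/\epsilon)$, in which the body enters only through its dimension.
For polytopes, approximate John ellipsoids give $\Otilde(n^{2.5})$
\cite{CDWY18}, and several weighted Dikin walks are now known to give
$\Otilde(n^2)$ \cite{CK26, Lu26}; these bounds contain powers of $\log m$. For
general bodies, Chen and Kook \cite{CK26}, completing an approach of Laddha,
Lee and Vempala \cite{LLV20}, proved the bound $\Otilde(n\bar\nu)$ for Gaussian
proposals from a strongly self-concordant barrier with symmetry parameter
$\bar\nu$. For the universal barrier this gives $\Otilde(n^3)$. The lower
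bounds we know of concern a particular barrier, such as the logarithmic barrier
of a cube with a repeated facet \cite{LLV20}, or count membership queries
\cite{Vem26}. Neither kind restricts a walk whose ellipsoids are designed for
the given body, and \cite{LLV20} asks for the fastest possible mixing rate of a
Dikin walk.

We answer this question for bounds that, like the one in \cite{GN18}, depend
only on the dimension. By an \emph{ellipsoid walk} we mean the algorithm of
\cite{GN18} run with an arbitrary measurable choice of inscribed ellipsoids
(Section \ref{sec:alg}). The choice need not be continuous, affine-invariant or
computable. We show that the exponent $7$ can be lowered to $2$ in this class,
and no further. As in \cite{GN18}, we count steps and not the work needed to
find the ellipsoids.

\medskip
\noindent{\bf Notation:} Throughout, $n\ge3$, and $C,c$ are positive universal
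constants that may change between occurrences. We write $\mB$ for the Euclidean
unit ball, $\lambda$ for Lebesgue measure, $\|\cdot\|_F$ for the Frobenius
norm, and $\pi_t$ for the law of a walk after $t$ steps. A start is $M$-warm if
$\pi_0\le M\pi$.

\medskip
\noindent The following results are proved in Section \ref{sec:mixing}.

\medskip
\noindent{\bf Theorem 1:} For $C\le k\le n$ there is an origin-symmetric
polytope $\mK\subset\R^n$ with at most $ne^k$ facets on which every ellipsoid
walk has a $2$-warm start with the following property. For $0<\epsilon\le1/8$,
$$
d_{TV}(\pi_t,\pi)\le\epsilon\quad\text{implies}\quad
t\ge \frac{c\,nk}{\log^2k}\,\log\frac1\epsilon .
$$
For $k=n$ this is $\Omega(n^2/\log^2n)$ steps. The same bound holds for
Gaussian proposals and for any reversible filter.

\medskip
\noindent{\bf Theorem 2:} Every ellipsoid walk on $\mB$ has spectral gap at
most $2e^{-2}(n+1)^{-2}$. If $\tau\log(M/\epsilon)$ of its steps suffice for
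every $M$-warm start and every $\epsilon$, then $\tau\ge n^2$.

\medskip
\noindent{\bf Theorem 3:} On every convex body, the ellipsoid walk given by the
universal barrier at a small constant radius has spectral gap at least
$cn^{-2}$. It satisfies $d_{TV}(\pi_t,\pi)\le\epsilon$ after
$Cn^2\log(M/\epsilon)$ steps from an $M$-warm start. It does so after
$Cn^2(n\log(n/\eta)+\log(1/\epsilon))$ steps from a point $x$ such that
$|p-x|/|q-x|\in(\eta,\eta^{-1})$ for all chords $pq$ through $x$.

\section{Ellipsoid Walks}
We first describe the ellipsoids that attain the upper bound, and then the
general algorithm.

\subsection{The Universal Barrier}
We use the following known facts. A random vector is isotropic if it has mean
zero and covariance $I$.

\begin{thm}\label{thm:lc}
There is a universal $c_0\in(0,1/18]$ such that every isotropic log-concave
random vector $Y$ satisfies the following.
\begin{enumerate}
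\item[(i)] For a unit vector $\theta$, the variable $\ip{\theta}{Y}$ has
density at most $1$, and $\E e^{c_0|\ip{\theta}{Y}|}\le2$
\cite[Section 5]{LV07}.
\item[(ii)] $\Var\ip{AY}{Y}\le8\|A\|_F^2$ for every symmetric matrix $A$
\cite[Theorem 1.2]{Let26}.
\item[(iii)] $\|p(Y)\|_4\le C\|p(Y)\|_2$ for every polynomial $p$ of degree at
most two \cite{CW01}.
\end{enumerate}
\end{thm}
\noindent Part (ii) is due to Letwin. With an unspecified constant it also
follows from the KLS theorem \cite{BKL26}. Parts (ii) and (iii) are needed only
for Theorem 3. Testing against unit vectors and symmetric matrices, and using
Cauchy--Schwarz, we get for every real or complex random variable $W$
\begin{equation}\label{eq:dual}
|\E[YW]|\le\|W\|_2,\qquad \|\E[(YY^T-I)W]\|_F\le3\|W\|_2 .
\end{equation}

Let $h_\mK$ be the support function of $\mK$. Up to an additive constant, the
universal barrier \cite{NN94, Gul96} is
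$$
F(x)=\log\int_{\R^n}e^{\ip{x}{\xi}-h_\mK(\xi)}\,d\xi .
$$
It is smooth on $\intr\mK$ and infinite outside $\mK$. Let $\mu_x$ be the
log-concave probability measure with density proportional to the integrand.
Then $G(x)=\nabla^2F(x)$ is the covariance of $\mu_x$, and we put
$\|v\|_x^2=v^TG(x)v$. This norm is affine-invariant, so when working near a
fixed point $x$ we may assume $G(x)=I$. Then $Y=\xi-\E\xi$, with
$\xi\sim\mu_x$, is isotropic and log-concave, and
\begin{equation}\label{eq:laplace}
\Lambda(v)\equiv\log\E e^{\ip{v}{Y}}=F(x+v)-F(x)-\ip{\nabla F(x)}{v}.
\end{equation}
The next lemma is known: (a) is from \cite{LY21}, (b) is standard, and (c) is
the strong self-concordance argument of \cite{LLV20}. We include the short
proofs.

\begin{lem}\label{lem:barrier}
Let $x\in\intr\mK$.
\begin{enumerate}
\item[(a)] $e^{-F/n}$ is concave, and $\nabla F(x)\nabla F(x)^T\preceq nG(x)$.
\item[(b)] If $\|v\|_x\le c_0$, then $x+v\in\mK$. If $x\pm v\in\mK$, then
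$\|v\|_x\le n+1$.
\item[(c)] $\|G(x)^{-1/2}\,\partial_vG(x)\,G(x)^{-1/2}\|_F\le3\|v\|_x$. If
$G(x)=I$ and $|v|<c_0$, then $\|G(x+v)-I\|_F\le9|v|\le1/2$.
\end{enumerate}
\end{lem}
\begin{proof}
In polar coordinates, $e^{-F(x)/n}$ is a constant multiple of
$$
\Big(\int_{S^{n-1}}(h_\mK(\theta)-\ip{x}{\theta})^{-n}\,d\theta\Big)^{-1/n}.
$$
This is concave by Minkowski's inequality for negative exponents.
Differentiating twice gives (a).

The first part of (b) holds because \eqref{eq:laplace} is finite for
$|v|\le c_0$. If $x\pm v\in\mK$, then
$|\ip{v}{\xi}|\le h_\mK(\xi)-\ip{x}{\xi}$. Under $\mu_x$ the right side has the
Gamma law of shape $n$, whose second moment is $n(n+1)$. This gives the second
part.

If $G(x)=I$, then $\partial_vG(x)=\E[(YY^T-I)\ip{v}{Y}]$, so \eqref{eq:dual}
gives the first part of (c). Hence $\|\frac{d}{dt}G(x+tv)\|_F\le6\sqrt2\,|v|$
as long as $G(x+tv)\preceq2I$. Since $9|v|\le1/2$, that condition persists for
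$0\le t\le1$, and integration gives the second part.
\end{proof}

\subsection{The Ellipsoid Walk Algorithm}\label{sec:alg}
\begin{defn}[Inscribed Field]
An inscribed field on $\mK$ is a Borel map $x\mapsto E_x$ from $\intr\mK$ to
the positive definite matrices such that $\mE_x\equiv x+E_x\mB\subset\mK$.
\end{defn}

\noindent\rule{\linewidth}{.4pt}

\noindent{\bf Algorithm (Ellipsoid Walk Step).} From the current point $x$:
\begin{enumerate}
\item With probability $1/2$, stay at $x$.
\item Otherwise pick $y$ uniformly in $\mE_x$. If $x\notin\mE_y$, stay at $x$.
If $x\in\mE_y$, move to $y$ with probability $\min(1,\det E_x/\det E_y)$, and
stay at $x$ with the remaining probability.
\end{enumerate}
\noindent\rule{\linewidth}{.4pt}

\medskip
A radius $r\le1$ can be absorbed into the field. So John's walk is an ellipsoid
walk at every such radius, and so is the Dikin walk with uniform proposals for
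any self-concordant barrier. Let $Q_x$ be the uniform measure on $\mE_x$, with
density $q_x$. Apart from its atom at $x$, the transition measure is
\begin{equation}\label{eq:kernel}
P_x(dy)=\tfrac12\min\big(q_x(y),q_y(x)\big)\,dy .
\end{equation}
The walk is therefore lazy and reversible with respect to $\pi$. The
\emph{universal barrier walk} of radius $r<c_0$ uses $E_x=rG(x)^{-1/2}$, which
is an inscribed field by Lemma \ref{lem:barrier}(b).

\section{Analysis of Mixing Time}\label{sec:mixing}
Below, $P$ is the transition operator of a lazy chain that is reversible with
respect to $\pi$, so its spectrum lies in $[0,1]$. Norms and inner products of
functions on $\mK$ are those of $L^2(\pi)$.

\subsection{Spectral Gap and Mixing Times}
\begin{defn}[Spectral Gap]
The spectral gap $\gamma$ is the infimum of $\mD(f)/\Var_\pi f$ over bounded
$f$ of positive variance, where
$$
\mD(f)=\ip{f}{(I-P)f}=\frac12\iint(f(y)-f(x))^2\,P_x(dy)\,\pi(dx).
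$$
\end{defn}

\begin{lem}\label{lem:spectral}
From an $M$-warm start, $d_{TV}(\pi_t,\pi)\le\sqrt M(1-\gamma)^t$. If $f\ne0$
has mean zero and $|f|\le1$, then $\pi_0=(1+f)\pi$ is $2$-warm, and for
$t\ge s\ge1$,
\begin{equation}\label{eq:jensen}
2\,d_{TV}(\pi_t,\pi)\ge\ip{f}{P^tf}
\ge\|f\|^2\left(\frac{\ip{f}{P^sf}}{\|f\|^2}\right)^{t/s}.
\end{equation}
\end{lem}
\begin{proof}
If $\pi_0=(1+f)\pi$, then $2d_{TV}(\pi_t,\pi)=\int|P^tf|\,d\pi$. This is at
most $(1-\gamma)^t\|f\|$, and $\|f\|^2\le M$. If $|f|\le1$, it is at least
$\ip{f}{P^tf}$. The last inequality is Jensen's inequality for the spectral
measure of $f$.
\end{proof}

\subsection{Isoperimetry}
The analysis in \cite{GN18} compares the local norm with the cross-ratio, at a
loss of $\sqrt n$. For the universal barrier the same comparison can lose a
factor of order $n$: at the center of the cross-polytope,
$\|e_1\|_0^2=(n+1)(n+2)/3$. We use a Poincar\'e inequality instead, which loses
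only $\sqrt n$. Its proof is the real version of an argument of Berndtsson and
Charpentier \cite{BC00} for the Donnelly--Fefferman estimate.

\begin{thm}\label{thm:poincare}
For every bounded, locally Lipschitz $f$ on $\intr\mK$,
$$
\Var_\pi f\le4n\int\nabla f^TG^{-1}\nabla f\,d\pi .
$$
\end{thm}
\begin{proof}
Let $\varphi=F/n$ and $|w|_*^2=w^T(\nabla^2\varphi)^{-1}w=n\,w^TG^{-1}w$. By
Lemma \ref{lem:barrier}(a), $e^{-\varphi}$ is bounded and
$|\nabla\varphi|_*\le1$. The Brascamp--Lieb inequality
\cite[Theorem 4.1]{BL76} states that
$$
\int g^2e^{-\varphi}\,d\pi\le\int|\nabla g|_*^2\,e^{-\varphi}\,d\pi
$$
for locally Lipschitz $g\in L^2(e^{-\varphi}\pi)$ with
$\int ge^{-\varphi}d\pi=0$. Choose $a$ so that
$\int(f-a)e^{-\varphi/2}d\pi=0$, and take $g=(f-a)e^{\varphi/2}$. Then
$$
\|f-a\|\le\big\|\,|\nabla f+\tfrac12(f-a)\nabla\varphi|_*\big\|
\le\big\|\,|\nabla f|_*\big\|+\tfrac12\|f-a\| .
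$$
Since $\Var_\pi f\le\|f-a\|^2$, the claim follows.
\end{proof}

We now show that no inscribed field improves the factor $n$ by more than
$C\log^2n$. The example is an intersection of random slabs, of the kind used by
Nazarov \cite{Naz03} for the Gaussian perimeter problem. A typical point of it
is close to far more than $n$ facet hyperplanes, whose normals are spread over
all directions. An inscribed ellipsoid has to respect all of them at once, and
this makes the sum of its squared axes small.

\begin{thm}\label{thm:polytope}
For $C\le k\le n$ there is an origin-symmetric polytope $\mK\subset\R^n$ with
at most $ne^k$ facets such that every inscribed field on $\mK$ satisfies
\begin{equation}\label{eq:trace}
\int\tr(E_x^2)\,d\pi(x)\le\frac{C\log^2k}{k}\int|x|^2\,d\pi(x).
\end{equation}
\end{thm}
\begin{proof}
Let $T=\sqrt k$, which we assume exceeds a large universal constant. Let
$\Psi(t)=\P(|g|>t)$ for a standard normal $g$, and set
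$$
m=\left\lceil\frac{n}{T^2\Psi(T)}\right\rceil,\qquad
u=\frac{16\log T}{T},\qquad \rho_0=\frac{T}{T+u}\ge\frac12 .
$$
Then $n/T^2\le m\Psi(T)\le2n/T^2$. The bounds
$e^{-T^2/2}/(2T)\le\Psi(T)\le e^{-T^2/2}$ give $m>n$ and $2m\le ne^k$. For
independent standard Gaussian vectors $a_1,\dots,a_m$, let
$$
\mK=\{x: |\ip{a_i}{x}|\le T\text{ for all }i\}.
$$
This set is almost surely bounded. Also
$\P(x\in\mK)=(1-\Psi(T/|x|))^m\le(T/|x|)^m$, so $\E\lambda(\mK)<\infty$. Define
a probability measure on pairs $(a,x)$ by
$$
\P^*(da,dx)=\frac{1_{\{x\in\mK\}}\,\P(da)\,dx}{\E\lambda(\mK)} .
$$
Under $\P^*$ and given $x$, the $a_i$ are independent standard Gaussian vectors
conditioned on $|\ip{a_i}{x}|\le T$.

\emph{The length of $x$.} Counting only points of $\mB$, we have
$$
\E\lambda(\mK)\ge(1-\Psi(T))^m\lambda(\mB)\ge e^{-4n/T^2}\lambda(\mB).
$$
Since $\log(1+u/T)\ge15T^{-2}\log T$, it follows that
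$$
\P^*(|x|\le\rho_0)\le\rho_0^n\,e^{4n/T^2}
\le\exp\Big(-\frac{14\,n\log T}{T^2}\Big)\le n^{-7}.
$$
The last step uses $T\le\sqrt n$ and the fact that $T^{-2}\log T$ decreases.

\emph{The number of nearby constraints.} Fix $x$ with $\rho=|x|\ge\rho_0$, and
let
$$
J=\{i: |\ip{a_i}{x}|\ge T-2u\}.
$$
The variable $|\ip{a_i}{x}|$ has density proportional to $e^{-t^2/(2\rho^2)}$
on $[0,T]$. These densities have monotone likelihood ratios, so the probability
that $i\in J$ increases with $\rho$. Since $(T-2u)/\rho_0\le T-u$ and
$T/\rho_0\ge T$, this probability is at least
$$
\Psi(T-u)-\Psi(T)\ge(e^{uT/2}-1)\Psi(T)=(T^8-1)\Psi(T).
$$
Here we used $e^{-(t-u)^2/2}\ge e^{uT/2}e^{-t^2/2}$ for $t\ge T$. Thus $|J|$ is
binomial with mean at least $T^5n$. By the Chernoff bound, $|J|\ge T^5n/2$
except with probability $e^{-n}$.

\emph{Their directions.} Condition also on such a set $J$. The vectors $a_i$,
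$i\in J$, are independent copies of $\zeta x/\rho+b$. Here $b$ is a standard
Gaussian vector in $x^\perp$, and $\zeta$ is a symmetric variable, independent
of $b$, with $T/(2\rho)\le|\zeta|\le T/\rho$. Their covariance $\Sigma$
satisfies $\Sigma\succeq I/(4\rho^2)$. The vectors $\Sigma^{-1/2}a_i$ are
isotropic, with subgaussian norm at most $C$. An $N\times n$ matrix with
independent rows of this kind has least singular value at least
$\sqrt N-C\sqrt n$, except with probability $2e^{-n}$
\cite[Theorem 4.6.1]{Ver18}. Since $T$ is large, this gives
\begin{equation}\label{eq:good}
J\ne\emptyset,\qquad
\frac1{|J|}\sum_{i\in J}a_ia_i^T\succeq\frac{I}{8|x|^2}.
\end{equation}

Call $x\in\mK$ bad if \eqref{eq:good} fails. We have shown that this has
$\P^*$-probability at most $n^{-7}+3e^{-n}\le n^{-6}$. Equivalently, the
expected volume of the bad set is at most $n^{-6}\,\E\lambda(\mK)$. So we may
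fix $a_1,\dots,a_m$ for which $\mK$ is bounded and the bad set has
$\pi$-measure at most $n^{-6}$. No field has been mentioned in making this
choice.

\emph{The ellipsoids.} The inclusion $\mE_x\subset\mK$ means that
$|\ip{a_i}{x}|+|E_xa_i|\le T$ for all $i$. Hence $|E_xa_i|\le2u$ for $i\in J$.
If $x$ is not bad, then
$$
4u^2\ge\frac1{|J|}\sum_{i\in J}|E_xa_i|^2\ge\frac{\tr(E_x^2)}{8|x|^2}.
$$
For any $x$, the symmetry of $\mK$ gives $E_x\mB\subset\mK$, so
$\tr(E_x^2)\le nR^2$ with $R=\max_{y\in\mK}|y|$. An isotropic convex body lies
in $\sqrt{n(n+2)}\,\mB$ \cite[Theorem 4.1]{KLS95}, which implies
$R^2\le n(n+2)\int|x|^2d\pi$. Altogether,
$$
\int\tr(E_x^2)\,d\pi\le\big(32u^2+n^{-4}(n+2)\big)\int|x|^2\,d\pi .
$$
Since $u^2=64k^{-1}\log^2k$ and $k\le n$, this is \eqref{eq:trace}.
\end{proof}

\subsection{Slow Mixing of Every Ellipsoid Walk}
We prove Theorem 1 for every lazy reversible chain such that, for some
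inscribed field and some $0<r\le\sqrt n$,
\begin{equation}\label{eq:moment}
\int|y-x|^2P_x(dy)\le\frac{r^2}{n}\tr(E_x^2)\qquad\text{for all }x\in\intr\mK.
\end{equation}
This holds for uniform proposals on $x+rE_x\mB$ and for Gaussian proposals
$N(x,r^2E_x^2/n)$, whatever rule is used to reject them. Ellipsoid walks
satisfy it with $r=1$.

\begin{thm}\label{thm:lower}
On the polytope of Theorem \ref{thm:polytope}, every lazy reversible chain
satisfying \eqref{eq:moment} has a $2$-warm start from which, for all
$0<\epsilon\le1/8$,
$$
d_{TV}(\pi_t,\pi)\le\epsilon\quad\text{implies}\quad
t\ge\frac{c\,nk}{r^2\log^2k}\log\frac1\epsilon .
$$
\end{thm}
\begin{proof}
Let $(X_t)$ be the stationary chain. By \eqref{eq:trace} and
\eqref{eq:moment},
$$
\E|X_1-X_0|^2\le\delta\,\E|X_0|^2,\qquad\delta=\frac{Cr^2\log^2k}{nk}.
$$
So some coordinate function $\ell$, rescaled to have variance one, satisfies
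$\E(\ell(X_1)-\ell(X_0))^2\le\delta$. Since $1-s^t\le t(1-s)$ on the spectrum
of $P$, we have the Markov type inequality of Ball \cite{Bal92},
$$
\E(\ell(X_t)-\ell(X_0))^2=2\ip{\ell}{(I-P^t)\ell}\le t\delta .
$$
Let $f=\operatorname{sign}\ell$, which has mean zero by symmetry. If
$f(X_t)\ne f(X_0)$, then $|\ell(X_0)|\le1/16$ or
$|\ell(X_t)-\ell(X_0)|\ge1/16$. By Theorem \ref{thm:lc}(i) and Markov's
inequality, this has probability at most $1/8+256\,t\delta$. Therefore
$\ip{f}{P^tf}\ge1/2$ for $t\le t_0\equiv\lfloor1/(2048\delta)\rfloor$, and
$t_0\ge1$ because $k$ is large.

Start from $(1+f)\pi$. By \eqref{eq:jensen}, $d_{TV}(\pi_t,\pi)$ is at least
$1/4$ for $t\le t_0$, and at least $2^{-1-t/t_0}$ for $t\ge t_0$. Reaching
$\epsilon\le1/8$ thus takes at least $t_0\log_2(1/(2\epsilon))$ steps.
\end{proof}

In particular, at the radius $r=cn^{-5/2}$ used in \cite{GN18}, no choice of
ellipsoids gives a bound below $cn^7/\log^2n$.

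For the spectral gap, the logarithms can be removed by using the filter. The
filter makes large changes of $\log\det E_x$ unlikely, while near a curved
boundary this quantity has to fall quickly. We combine these facts through the
classical argument that a spectral gap forces exponential integrability
\cite{AS94}. The result is Theorem 2.

\begin{thm}\label{thm:ball}
Every ellipsoid walk on $\mB$ has $\gamma\le2e^{-2}(n+1)^{-2}$. If
$d_{TV}(\pi_t,\pi)\le\epsilon$ holds for all $2$-warm starts, all
$\epsilon\in(0,1)$ and all $t\ge\tau\log(2/\epsilon)$, then $\tau\ge n^2$.
\end{thm}
\begin{proof}
Let $1/2\le|x|<1$ and $d=1-|x|^2$. Every $v\in E_x\mB$ has $|x\pm v|\le1$, that
is, $|v|^2+2|\ip{x}{v}|\le d$. So $E_x$ has operator norm at most $\sqrt d$,
and $|E_xx|/|x|\le d$. Hadamard's inequality gives $\det E_x\le d^{(n+1)/2}$.
Thus the function
$$
f(x)=(\det E_x)^{-1/(n+1)}
$$
is finite on $\intr\mB$, but $f^2\ge1/d$ near the boundary and
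$\int f^2d\pi=\infty$.

Let $f_N=\min(f,N)$. Suppose $f(y)<f(x)$, and put
$s=\log(\det E_y/\det E_x)>0$. Then
$0\le f_N(x)-f_N(y)\le sf_N(x)/(n+1)$, and
$P_x(dy)\le\frac12e^{-s}Q_x(dy)$. By reversibility and $s^2e^{-s}\le4e^{-2}$,
$$
\mD(f_N)=\iint_{f(y)<f(x)}(f_N(x)-f_N(y))^2P_x(dy)\,\pi(dx)
\le\frac{2\|f_N\|^2}{e^2(n+1)^2}.
$$
For every $A>0$ we have $\int f_N\,d\pi\le A+\pi(f>A)^{1/2}\|f_N\|$. Since
$\|f_N\|\to\infty$, it follows that $\Var_\pi f_N/\|f_N\|^2\to1$. This proves
the bound on $\gamma$.

Under the last hypothesis, $d_{TV}(\pi_t,\pi)\le2e^{-t/\tau}$ from every
$2$-warm start. Taking $s=1$ and $t\to\infty$ in \eqref{eq:jensen} gives
$1-\gamma\le e^{-1/\tau}$. Hence $1/\tau\le2\gamma\le n^{-2}$.
\end{proof}

\subsection{Mixing of the Universal Barrier Walk}
The delicate part of the filter is the test $x\in\mE_y$. A proposal $y$ usually
lies within relative distance about $1/n$ of the boundary of $\mE_x$. So
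$\|y-x\|_x$ and $\|y-x\|_y$ must agree to relative accuracy $1/n$, whereas
Lemma \ref{lem:barrier}(c) gives only accuracy $Cr$. By \eqref{eq:laplace},
what we need is a central limit theorem with rate $1/n$ for the Laplace
transform of a random marginal of $Y$. We obtain it by the method of second
order concentration on the sphere, which Bobkov, Chistyakov and G\"otze
\cite{BCG20} applied to distribution functions.

\begin{lem}\label{lem:clt}
Assume $G(x)=I$ and $r\le c$, and let $\theta$ be uniform on $S^{n-1}$. Then
$$
\omega(\theta)\equiv\sup_{|t|\le r}\big|\theta^TG(x+t\theta)\theta-1\big|
\qquad\text{satisfies}\qquad\E\,\omega(\theta)\le\frac{Cr}{n}.
$$
\end{lem}
\begin{proof}
Fix a complex number $z$ with $|z|\le c_1$, where $c_1$ is a sufficiently small
universal constant, and let $Z(\theta)=\E_Ye^{z\ip{\theta}{Y}}$. We first show
that
\begin{equation}\label{eq:clt}
\big\|Z-e^{z^2/2}\big\|_{L^2(S^{n-1})}\le C|z|^3/n ,
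\end{equation}
where the sphere carries the uniform probability measure. Let $Z=\sum_jZ_j$ be
the expansion in spherical harmonics.

\emph{Degrees $j\ge2$.} The Euclidean Hessian of $Z$ at $\theta\in S^{n-1}$ is
$$
z^2Z(\theta)I+R(\theta),\qquad
R(\theta)=z^2\,\E_Y\big[(YY^T-I)(e^{z\ip{\theta}{Y}}-1)\big].
$$
By \eqref{eq:dual} and Theorem \ref{thm:lc}(i), $\|R(\theta)\|_F\le C|z|^3$.
The spherical Hessian differs from the restriction of the Euclidean Hessian to
$\theta^\perp$ by a multiple of the identity. So its trace-free part $H$ has
$\|H\|_F\le\|R\|_F$. Bochner's formula, with the spherical gradient and
Laplacian, gives
\begin{align*}
\E\|H\|_F^2&=\frac{n-2}{n-1}\,\E|\Delta Z|^2-(n-2)\,\E|\nabla Z|^2\\
&=\frac{n-2}{n-1}\sum_j\kappa_j(\kappa_j-n+1)\|Z_j\|_2^2,
\qquad\kappa_j=j(j+n-2).
\end{align*}
The coefficient of $\|Z_j\|_2^2$ vanishes for $j=0,1$ and is at least $n^2$ for
$j\ge2$. Hence $\|\sum_{j\ge2}Z_j\|_2\le C|z|^3/n$.

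\emph{Degree zero.} Put $U=|Y|^2/n$ and $S=\sqrt n\,\theta_1$, with $\theta$
independent of $Y$. Given $Y$, the variable $\ip{\theta}{Y}$ has the law of
$S\sqrt U$. We have $\E U=1$, and $\|U-1\|_4\le C/\sqrt n$ by Theorem
\ref{thm:lc}(ii) and (iii). The even moments of $S$ are
\begin{equation}\label{eq:moments}
\E S^{2j}=(2j-1)!!\prod_{i=0}^{j-1}(1+2i/n)^{-1}.
\end{equation}
By this and Theorem \ref{thm:lc}(i), both $S$ and $S\sqrt U$ have exponential
tails with universal constants. Therefore
$$
V\equiv S^4\exp\big(c_1|S|\max(1,\sqrt U)\big)
\qquad\text{satisfies}\qquad\|V\|_4\le C.
$$
Comparing power series term by term, for complex $a$ and $s\ge0$ we have
\begin{equation}\label{eq:series}
\big|\partial_s^2\cosh(a\sqrt s)\big|\le|a|^4e^{|a|\sqrt s},\qquad
\Big|\partial_s\frac{\sinh(a\sqrt s)}{\sqrt s}\Big|\le|a|^3e^{|a|\sqrt s}.
\end{equation}
Now $Z_0=\E\cosh(zS\sqrt U)$. In the Taylor expansion about $U=1$, the linear
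term has mean zero by independence. So
$$
|Z_0-\E\cosh(zS)|\le|z|^4\,\E[(U-1)^2V]\le C|z|^4/n .
$$
The product in \eqref{eq:moments} lies between $1-j(j-1)/n$ and $1$. Summing
the series gives $|\E\cosh(zS)-e^{z^2/2}|\le C|z|^4/n$.

\emph{Degree one.} We have $\|Z_1\|_2=\sqrt n\,|b|$, where
$b=\E[\theta Z(\theta)]$. Averaging over $\theta$ first, and then using
$\E Y=0$, we get
$$
nb=\E\Big[YS\,\frac{\sinh(zS\sqrt U)}{\sqrt U}\Big]
=\E\Big[YS\Big(\frac{\sinh(zS\sqrt U)}{\sqrt U}-\sinh(zS)\Big)\Big].
$$
By \eqref{eq:dual} and \eqref{eq:series},
$n|b|\le|z|^3\|(U-1)V\|_2\le C|z|^3/\sqrt n$. So $\|Z_1\|_2\le C|z|^3/n$, and
\eqref{eq:clt} is proved.

For $c_1$ small, $Z(\theta)$ and $e^{z^2/2}$ both lie within $1/2$ of $1$. Thus
$$
\psi_\theta(z)=\log\E_Ye^{z\ip{\theta}{Y}}-z^2/2
$$
is holomorphic for $|z|<c_1$, and $\E|\psi_\theta(z)|\le C|z|^3/n$ by
\eqref{eq:clt}. For real $t$, \eqref{eq:laplace} gives
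$\psi_\theta''(t)=\theta^TG(x+t\theta)\theta-1$. By Cauchy's formula,
$\omega(\theta)$ is at most $4r^{-2}$ times the average of $|\psi_\theta|$ over
the circle $|z|=2r$. Taking expectations finishes the proof.
\end{proof}

\begin{lem}\label{lem:accept}
If $r\le c$, then $\int\min(q_x(y),q_y(x))\,dy\ge7/8$ for every
$x\in\intr\mK$.
\end{lem}
\begin{proof}
The integral is the probability that a proposal from $x$ is accepted. Assume
$G(x)=I$, and write the proposal as $y=x+v$ with $v=t\theta$. Then $(t/r)^n$ is
uniform on $[0,1]$ and independent of $\theta$. We have $x\in\mE_y$ whenever
$t^2(1+\omega(\theta))\le r^2$. So by Lemma \ref{lem:clt},
$$
\P(x\notin\mE_y)\le\E\big[1-(1+\omega)^{-n/2}\big]\le\frac n2\,\E\omega\le Cr .
$$

The volume test is passed with probability
$\min(1,e^{D(v)/2})\ge1-|D(v)|/2$, where $D(v)=\log\det G(x+v)$. By Lemma
\ref{lem:barrier}(c), $D$ is $C\sqrt n$-Lipschitz on $r\mB$. The uniform
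measure on $r\mB$ has Poincar\'e constant at most $Cr^2/n$ \cite{Bob03}, so
$\Var D\le Cr^2$. To bound the mean, note that
$$
|D(v)-\tr(G(x+v)-I)|\le\|G(x+v)-I\|_F^2\le81r^2 .
$$
The trace here is the Euclidean Laplacian of $\Lambda(v)-|v|^2/2$. By the
divergence theorem and $\psi_\theta'(0)=0$,
$$
\big|\E\tr(G(x+v)-I)\big|=\frac nr\,\big|\E\psi_\theta'(r)\big|
\le n\,\E\omega\le Cr .
$$
Thus $\E|D|\le Cr$. The total rejection probability is at most $Cr$, which is
at most $1/8$ for small $r$.
\end{proof}

From now on, $r<c_0$ is a fixed universal constant for which Lemma
\ref{lem:accept} holds.

\begin{lem}\label{lem:tv}
If $\|y-x\|_x\le r$, then $d_{TV}(Q_x,Q_y)\le L\|y-x\|_x$ with
$L=10\sqrt n/r$.
\end{lem}
\begin{proof}
Assume $G(x)=I$ and let $v=y-x$. Translating the ball $\mE_x$ by $v$ changes
its uniform measure by at most $\sqrt n|v|/r$ in total variation, since the
volumes of the unit balls of $\R^{n-1}$ and $\R^n$ have ratio at most
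$\sqrt n$. Let $1+h_i$ be the eigenvalues of $G(y)$, so that $|h_i|\le1/2$. The
translated ball and $\mE_y$ both contain an ellipsoid with semi-axes
$r\min(1,(1+h_i)^{-1/2})$. It occupies a fraction at least
$\exp(-\sum_i|h_i|)$ of each. So their uniform measures are at distance at most
$\sum_i|h_i|\le9\sqrt n|v|$, by Lemma \ref{lem:barrier}(c).
\end{proof}

It remains to transfer Theorem \ref{thm:poincare} to the chain. Averaging $f$
over $\mE_x$ would involve its values at rejected proposals, which $\mD(f)$
does not directly control. We therefore average only its middle quantiles.

\begin{thm}[Spectral Gap Lower Bound]\label{thm:gap}
On every convex body, the universal barrier walk has $\gamma\ge cn^{-2}$.
\end{thm}
\begin{proof}
Let $f$ be bounded and measurable, and let $f_x^*:(0,1)\to\R$ be its
nondecreasing quantile function under $Q_x$. Define
$$
\tilde f(x)=3\int_{1/3}^{2/3}f_x^*(s)\,ds,\qquad
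\beta(x)^2=\int(f(y)-f(x))^2P_x(dy).
$$
Then $\beta$ is bounded and $\|\beta\|^2=2\mD(f)$. By \eqref{eq:kernel} and
Lemma \ref{lem:accept}, $Q_x(A)\le2P_x(A)+1/8$ for every measurable $A$. So
for $\alpha>4\beta(x)$, Markov's inequality gives
$Q_x(|f-f(x)|\ge\alpha)<1/4$. Consequently,
\begin{equation}\label{eq:quantile}
|f_x^*(s)-f(x)|\le4\beta(x)\qquad\text{for }1/4\le s\le3/4 .
\end{equation}
In particular, $|\tilde f-f|\le4\beta$.

If $d_{TV}(Q_x,Q_y)\le\delta\le1/12$, then
$f_x^*(s-\delta)\le f_y^*(s)\le f_x^*(s+\delta)$ for $1/3\le s\le2/3$.
Integrating and using \eqref{eq:quantile},
$$
|\tilde f(y)-\tilde f(x)|\le3\delta\big(f_x^*(3/4)-f_x^*(1/4)\big)
\le24\,\delta\beta(x).
$$
By Lemma \ref{lem:tv}, $\tilde f$ is locally Lipschitz, and
$\nabla\tilde f^TG^{-1}\nabla\tilde f\le(24L\beta)^2$ wherever it is
differentiable. Theorem \ref{thm:poincare} now gives
$$
(\Var_\pi f)^{1/2}\le\|f-\tilde f\|+(\Var_\pi\tilde f)^{1/2}
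\le(4+48L\sqrt n)\|\beta\|\le Cn\,\mD(f)^{1/2}.\qedhere
$$
\end{proof}

The mixing bounds of Theorem 3 follow.

\begin{thm}
Let $0<\epsilon<1$. The universal barrier walk has
$d_{TV}(\pi_t,\pi)\le\epsilon$ for $t\ge Cn^2\log(M/\epsilon)$ from an $M$-warm
start. From a point $x$ with $|p-x|/|q-x|\in(\eta,\eta^{-1})$ for all chords
$pq$ through $x$, the same holds for
$t\ge Cn^2(n\log(n/\eta)+\log(1/\epsilon))$.
\end{thm}
\begin{proof}
The first claim combines Lemma \ref{lem:spectral} with Theorem \ref{thm:gap}.
For the second, the chord condition gives $x\pm\eta(y-x)\in\mK$ for every
$y\in\mK$. By Lemma \ref{lem:barrier}(b),
$\lambda(\mE_x)\ge(r\eta/(n+1))^n\lambda(\mK)$. By Lemma \ref{lem:accept}, each
step leaves $x$ with probability at least $7/16$. So the first move occurs
within $C\log(2/\epsilon)$ steps, except with probability $\epsilon/2$. The
point reached is independent of the time of that move, and its law is $M$-warm
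with $M=\frac87((n+1)/(r\eta))^n$. Now apply the first claim with accuracy
$\epsilon/2$.
\end{proof}

\section{Conclusion}
Among all walks obtained by changing the inscribed ellipsoids in John's walk,
the best guarantee of the form $\tau(n)\log(M/\epsilon)$ valid on every convex
body has $\tau(n)=\Theta(n^2)$, and the universal barrier attains it. For
constant $M$ and $\epsilon$, the optimum lies between $cn^2/\log^2n$ and
$Cn^2$. To be substantially faster on every body, a lazy walk must give up
reversibility or take longer steps than any inscribed ellipsoid allows. We have
not determined whether the factor $\log^2n$ is necessary, or whether a start
from a central point must cost an extra factor of $n$.

\end{document}
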